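# Pathwise Density Prediction of Intraday Volatility with Almost Optimal Regret against Low-Rank State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for low-rank forecasts of intraday volatility usually require the low-rank model to be true. We give a guarantee that holds path by path. Spot volatility estimates arrive at $n$ times on each of $D$ days, and a forecaster issues a density for the rest of each day. The benchmark is Gaussian and is chosen in hindsight. Its mean is any interday-by-intraday matrix of rank $k$, and its errors follow any $r$-state linear model whose coefficients vary freely with the time of day. We construct a polynomial-time procedure whose regret in logarithmic score is at most $(r+k)nD^{o(1)}+O(kD\log D)$. The only requirement is that $n$, the norm of the data and the norm of the benchmark's precision matrix be bounded by a known polynomial in $D$. For whole-day forecasts, a lower bound matches this up to a factor $D^{o(1)}$, provided that $r$ and $k$ are at most a small fraction of $\min(n,D)$ and the polynomial is large enough.

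## 1 Introduction

High-frequency prices allow volatility to be estimated at many times within a day, even with jumps and microstructure noise (Figueroa-López and Wu, 2024). The resulting curves combine a diurnal pattern with persistent movements across days and within each day (Andersen and Bollerslev, 1997). Forecasting models usually give these features a parametric form (Harvey, Ruiz and Shephard, 1994; Corsi, 2009; Engle and Sokalska, 2012).

Choi and Kim (2025) sought a forecast of the remaining day that is robust to misspecification. They arrange the estimates in a $D\times n$ matrix and complete its last row by a low-rank formula. Their theorem needs no parametric dynamics. It does assume pervasive and incoherent factors, sub-Gaussian tails and a weakly dependent remainder. For example, a Brownian component in the remainder violates their Assumption 3.1(v). This leaves open a basic question. Can a forecaster working in real time obtain the benefit of whatever low-rank structure the data turn out to have, when no model is assumed to be true?

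This paper answers the question affirmatively for the logarithmic score, under bounds on the size of the data and of the benchmark's parameters. The benchmark may choose a rank-$k$ mean matrix after seeing every entry, including those to be predicted. It may also choose Gaussian intraday errors whose past and future are linked through $r$ linear combinations at every time. Our procedure, Cascaded Intraday-volatility Prediction (CIP), runs in polynomial time and knows neither $r$ nor $k$. Suppose that $n$ and the size bounds are polynomial in $D$, and that a fixed fraction of each day is predicted. Then the regret of CIP per predicted entry is at most

$$
\frac{r+k}{D^{1-o(1)}}+O\Big(\frac{k\log D}{n}\Big).
$$

The benchmark's score enters the comparison with coefficient exactly one, so the bound does not deteriorate when the benchmark is misspecified. No stationarity, eigengap, incoherence, stability or observability condition is used.

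Bayesian mixtures give pathwise guarantees for parametric classes (Cesa-Bianchi and Lugosi, 2006), but here they require integration over a nonconvex set of high dimension. Online least squares is efficient (Vovk, 2001; Azoury and Warmuth, 2001). For $k=0$ and up to logarithms, it gives regret $n/D$ per entry, or $\sqrt{r/D}$ when restricted to short windows. Online principal component analysis and matrix prediction also have worst-case bounds of square-root type (Warmuth and Kuzmin, 2008; Hazan, Kale and Shalev-Shwartz, 2012). Polylogarithmic regret is known for various time-invariant systems (Ghai et al., 2020; Rashidinejad, Jiao and Russell, 2020; Tsiamis and Pappas, 2020; Ran-Milo, Assos and Hazan, 2026). Tian et al. (2022) treat time-varying systems using independent trajectories, stability and observability. Armstrong, Damle and Otto (2026) analyze hierarchical low-rank covariance estimation for smooth kernels. To our knowledge, no published polynomial-time method attains the rate above on individual sequences.

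The main new device is a cascade of ridge regressions. It starts from the unrestricted regression forecast and repeatedly regresses the data on the previous stage's forecast. Each stage contracts the excess loss over the zero forecast by a fixed factor, while adding little to the loss in any single direction. These statements hold for all quadratic losses at once, which allows the cascade to be used recursively within the day.

Section 2 defines the problem and the procedure. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For $Q\succeq0$, let $\|e\|_Q^2=e^\top Qe$. For a $d\times d$ matrix $P\succ0$, let

$$
G_P(e)=\|e\|_P^2-\log\det P+d\log2\pi .
$$

This is minus twice the log density of $N(0,P^{-1})$. The letter $C$ denotes an absolute constant.

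### 2.1 A Model Setup

Let $y_{i,j}$ be a spot volatility estimate, or its logarithm, available at time $j\le n$ of day $i\le D$, where $n,D\ge2$. It may come from any estimator and any price process. Put $y_i=(y_{i,1},\dots,y_{i,n})^\top$. A vector $g_i\in\mathbb R^q$ of covariates is available when day $i$ opens. It may contain a constant and past realized volatilities, and $q=0$ is allowed.

Fix a forecast origin $n_1\in\{0,\dots,n-1\}$ and let $n_2=n-n_1$. After observing the earlier days, $g_i$ and $y_{i,1},\dots,y_{i,n_1}$, the forecaster issues a density $\hat p_i$ on $\mathbb R^{n_2}$. Its score is

$$
\hat{\mathcal L}=-2\sum_{i=1}^D\log\hat p_i(y_{i,n_1+1},\dots,y_{i,n}).
$$

A benchmark $(\Theta,\mathbf A,\Sigma)$ treats $y_i$ as a draw from

$$
N(\Theta g_i+a_i,\ \Sigma),\qquad \mathbf A=(a_1,\dots,a_D)^\top. \tag{2.1}
$$

It issues the implied conditional density of the last $n_2$ entries given the first $n_1$. We denote its score by $\mathcal L(\Theta,\mathbf A,\Sigma)$. The *regret* is $\hat{\mathcal L}-\mathcal L(\Theta,\mathbf A,\Sigma)$.

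The matrix $\mathbf A$ plays the role of the low-rank component in Choi and Kim (2025). We measure the complexity of $\Sigma$ by its *order*,

$$
\operatorname{ord}(\Sigma)=\max_{j}\ \operatorname{rank}\big(\Sigma_{>j,\,\le j}\big).
$$

Order at most $r$ means that, at every time of day, the conditional mean of the remaining errors lies in a space of dimension at most $r$. This is the form of equation (2.3) in Choi and Kim (2025), imposed at every origin. It is also the usual notion of order for time-varying systems (Dewilde and van der Veen, 1998).

Every linear state-space model with $r$ states has order at most $r$, however its loadings, transition matrices and noise variances depend on $j$. For instance, a sampled Brownian motion or Ornstein–Uhlenbeck process with an arbitrary diurnal multiplier and independent measurement errors has order at most one, although its covariance has full rank.

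### 2.2 Cascaded Intraday-volatility Prediction

The procedure is given $n$, $n_1$, $D$, a size bound $\kappa\ge\max(16,nD)$ and an integer $h$ with $1\le h\le\log\kappa$. Set

$$
L=\log\kappa,\quad \lambda=\kappa^{-2},\quad N=\min(n,D),\quad b=\lceil N^{1/h}\rceil,
$$

$$
S=\Big\lceil\frac{\log n}{\log(4/3)}\Big\rceil,\quad \gamma_s=(3/4)^{S-s},\quad U=1+\lceil2L\rceil .
$$

Consider responses $\xi_i$, regressors $\phi_i$, day weights $\theta_i>0$ and a penalty matrix $M\succ0$. With $V_i=M+\sum_{l\le i}\theta_l\phi_l\phi_l^\top$, the *ridge forecast* and its *leverage* on day $i$ are

$$
\hat\xi_i=\Big(\sum_{l<i}\theta_l\xi_l\phi_l^\top\Big)V_{i-1}^{-1}\phi_i,
\qquad \bar\ell_i=\phi_i^\top V_{i-1}^{-1}\phi_i .
$$

In Steps 1 and 2, $y_i\in\mathbb R^d$ is a generic block and $x_i\in\mathbb R^p$ is a block observed before it, possibly empty.

**1. The cascade with penalty $M$.** Let $f_i^0$ be the ridge forecast of $y_i$ from $x_i$ with penalty $\lambda I$. For $s=1,\dots,S$, let $\hat\xi_i^s$ be the ridge forecast of $y_i-f_i^{s-1}/2$ from $f_i^{s-1}$ with penalty $M$, and put

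$$
f_i^s=\tfrac34f_i^{s-1}+\tfrac12\hat\xi_i^s .
$$

The past regressors are the forecasts that were issued on the earlier days. Let $\bar\ell_i^s$ be the leverage at stage $s$. All stages use the weight $\theta_i$ in

$$
\theta_i=\min\Big\{1,\Big(8S\sum_{s=0}^S\bar\ell_i^s\Big)^{-1}\Big\},\quad
\ell_i^s=\theta_i\bar\ell_i^s,\quad
w_i=2\sum_{s=0}^S\ell_i^s,\quad
v_i=2\sum_{s=0}^S\gamma_s\ell_i^s .
$$

Day $i$ is *regular* if $\theta_i=1$ and *exceptional* otherwise. Define

$$
\omega_i=1-\theta_iv_i,\qquad
\hat y_i=\frac{\theta_i(1-v_i)}{\omega_i}f_i^S,\qquad
z_i=\sqrt{\omega_i}\,(y_i-\hat y_i).
$$

Everything except the residual $z_i$ is known before $y_i$ is observed.

**2. Conditioning a forecaster.** Let $\mathcal F$ be a density forecaster on $\mathbb R^d$ with an associated number $R\ge0$. Put $\tau=\lceil3R+1024dL\rceil$ and divide the days into phases $u=0,\dots,U$. Each phase $u<U$ ends after its $\tau$th regular day, and phase $U$ never ends.

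In phase $0$, every day is regular, $\hat y_i=0$, $\omega_i=1$ and $z_i=y_i$. In phase $u\ge1$, run a new cascade with

$$
M=(Z_{u-1}+\lambda I)/S,\qquad Z_u=\sum_{i\text{ regular in phase }u}z_iz_i^\top .
$$

Let $\bar w_i$ be the smallest number $2^{-l}\ge w_i$ with integer $l$ between $2$ and $2+\lceil\log_2D\rceil$. Run a separate copy of $\mathcal F$ on the residuals of each of these groups of days:

- all exceptional days;
- the regular days of phase $u$, for each $u<U$;
- the regular days of phase $U$ with a given value of $\bar w_i$.

If the copy assigned to day $i$ issues the density $\pi_i$, issue $y\mapsto\omega_i^{d/2}\pi_i(\sqrt{\omega_i}(y-\hat y_i))$. Call this forecaster $\operatorname{Cond}(\mathcal F,R)$.

**3. Recursion within the day.** The scalar forecaster $\mathcal F_0$, after observations $z_1,\dots,z_T$, issues the centered Student density with $T+2$ degrees of freedom and squared scale $(\lambda+\sum_{i\le T}z_i^2)/(T+2)$.

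For dimension at most $b^{t+1}$, the forecaster $\mathcal F_{t+1}$ splits its input into at most $b$ consecutive blocks of length at most $b^t$. It predicts each block from the preceding blocks by its own instance of $\operatorname{Cond}(\mathcal F_t,R_t)$ and multiplies the conditional densities. Here

$$
R_0=10L,\qquad R_{t+1}=32bL^2\big(R_t+500L^3b^{t+1}\big). \tag{2.2}
$$

**4. The remaining day.** Let $\mathcal F_*$ split a vector of length $n_2$ into $\lceil n_2/N\rceil$ consecutive pieces of length at most $N$, run $\mathcal F_h$ separately on each, and multiply the densities. Put $R_*=\lceil n_2/N\rceil(2R_h+4LN)$.

Let $\hat m_i$ be the ridge forecast of the full daily vector $y_i$ from $g_i$, with unit weights, penalty $\lambda I$ and leverage $\bar\ell_i$. Form $\tilde y_i=(y_i-\hat m_i)/(1+\bar\ell_i)^{1/2}$. CIP predicts the last $n_2$ entries of $\tilde y_i$ from the first $n_1$ by $\operatorname{Cond}(\mathcal F_*,R_*)$ and transforms the density back to $y_i$.

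**Remark 2.1.** Each transformation subtracts a known vector and multiplies by a known scalar. Hence CIP gives every entry an explicit Student density conditional on the entries before it. The forecast can be updated during the day, and remaining-day paths can be simulated exactly. On each day at most $(h+1)n$ cascades are active, each with $S+1$ regressions of dimension at most $n$. If copies are created when first used, the number of arithmetic operations per day is polynomial in $n$, $q$ and $L$.

## 3 Asymptotic Properties

The upper bound uses only the following conditions.

**Assumption 3.1.**

(i) The data satisfy $\sum_i\|y_i\|^2\le\kappa$ and $\sum_i\|g_i\|^2\le\kappa$.

(ii) For integers $r\ge1$ and $k\ge0$, the benchmark satisfies $\operatorname{ord}(\Sigma)\le r$, $\operatorname{rank}(\mathbf A)\le k$, $\Sigma\succeq\kappa^{-1}I$ and $\|\Theta\|_F^2\le\kappa$.

**Remark 3.1.** Part (i) is the only condition on the data, and $\kappa$ enters the bound through its logarithm. Part (ii) describes the benchmark and does not require it to fit. The matrices $\Theta$ and $\Sigma$ are common to all days, while the rows of $\mathbf A$ vary without restriction in a space of dimension $k$.

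**Theorem 3.1.** *Let $\kappa\ge\max(16,nD)$ and $1\le h\le L$. For all data and all benchmarks satisfying Assumption 3.1, CIP satisfies*

$$
\hat{\mathcal L}-\mathcal L(\Theta,\mathbf A,\Sigma)\ \le\ \mathcal R:=(r+k)\,n\,N^{1/h}(CL)^{2h+5}+4L(kD+qn).
$$

*In particular, suppose that $h=\lceil\sqrt L\rceil$, $n_2\ge cn$ and $\kappa\le D^{c'}$ for fixed $c,c'>0$. Then, as $D\to\infty$,*

$$
\frac{\mathcal R}{n_2D}\le\frac{r+k+q}{D^{1-o(1)}}+O\Big(\frac{k\log D}{n}\Big).
$$

The first term is the cost of learning the intraday coefficients. The second is the cost of not knowing the current day's $k$ factors. They parallel the squares of the terms $D^{-1/2}$ and $n_1^{-1/2}$ in Choi and Kim (2025). When $k=0$ and $h$ is fixed, the total regret is polylogarithmic in $D$ for each fixed $n$, as long as $\kappa$ is polynomial in $D$.

The next result shows that unlimited computation cannot do much better.

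**Theorem 3.2.** *Let $n_1=q=0$, $n\ge4$, $1\le r\le n/2$, $0\le k\le N$, $D\ge\max(16r,100\log n)$ and $\kappa\ge20n^2D^2$. For every forecaster there are data and a benchmark satisfying Assumption 3.1 for which the regret is at least $\{(r+k)n+kD\}/6$.*

Under these conditions and $\kappa\le D^{c'}$, the minimax regret is therefore $\{(r+k)n+kD\}D^{o(1)}$, and CIP attains it in polynomial time.

When the errors really are Gaussian, the pathwise bound controls all one-step predictive probabilities, and thus the coverage of all predictive quantiles. No condition on the factor dynamics is needed.

**Corollary 3.1.** *Suppose that $y_i=\Theta g_i+a_i+\varepsilon_i$, where the random vectors $a_i$ lie in a fixed space of dimension $k$, and $\Theta$ and $\Sigma$ are fixed and satisfy Assumption 3.1(ii). Suppose that $\varepsilon_i\sim N(0,\Sigma)$ is independent of $\{(g_l,a_l)_{l\le i},(\varepsilon_l)_{l<i}\}$. Let $p_{i,j}$ be the conditional density of $y_{i,j}$ given these variables and $y_{i,1},\dots,y_{i,j-1}$, and let $\hat p_{i,j}$ be the Student density issued by CIP. For $\delta\in(0,1)$, with probability at least $1-\delta-\Pr\{\text{Assumption 3.1(i) fails}\}$, the total variation distances satisfy*

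$$
\sum_{i\le D}\sum_{j>n_1}\operatorname{TV}^2(\hat p_{i,j},p_{i,j})\le\frac{\mathcal R}2+2\log\frac1\delta .
$$

**Remark 3.2.** These results concern densities of the observable estimates. They do not imply the maximum-norm bound for latent volatility that Choi and Kim (2025) obtain under their assumptions. Our constants are large, so the bound is not informative at ordinary sample sizes, and we make no empirical claim.

## 4 Conclusion

Low-rank structure can be exploited in intraday volatility prediction without assuming that it is present. On every path of polynomially bounded size, CIP nearly matches the logarithmic score of every Gaussian benchmark with a low-rank mean, low-order intraday dynamics and polynomially bounded precision. Under the conditions of Theorem 3.2, its regret is optimal up to a subpolynomial factor. Whether an efficient procedure can make this factor polylogarithmic remains open.

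## A Appendix

### A.1 Related Lemmas

All sequences below have length $T\le D$, and all block dimensions are at most $n$. Since $L\ge\log16$, we have $S\le4L$ and $U\le3L$. Also $\gamma_0\le1/n\le\gamma_1$.

A forecaster is *$(R,\beta)$-competitive* if its score is at most $\sum_iG_P(y_i)+Rr$ whenever $\sum_i\|y_i\|^2\le\kappa$, $r\ge1$, $0\prec P\preceq\beta I$ and $\operatorname{ord}(P)\le r$.

A pair $(P,B)$ is *$(r,\beta)$-admissible* if

$$
0\prec P\preceq\beta I,\qquad \operatorname{ord}(P)\le r,\qquad \operatorname{rank}(B)\le r,\qquad B^\top PB\preceq\beta I .
$$

The first lemma is the ridge form of the recursive residual identity (Brown, Durbin and Evans, 1975).

**Lemma A.1.** *For a ridge forecast, put $\ell_i=\theta_i\bar\ell_i$. For all $Q\succeq0$ and all $B$,*

$$
\sum_i\frac{\theta_i\|\xi_i-\hat\xi_i\|_Q^2}{1+\ell_i}\le\sum_i\theta_i\|\xi_i-B\phi_i\|_Q^2+\operatorname{tr}(QBMB^\top).
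$$

*Moreover, $\sum_i\log(1+\ell_i)=\log\det(M^{-1}V_T)$.*

*Proof.* After multiplying $(\phi_i,\xi_i)$ by $\sqrt{\theta_i}$, we may take unit weights. Put $K_i=\sum_{l\le i}\xi_l\phi_l^\top$. The Sherman–Morrison formula gives

$$
K_iV_i^{-1}K_i^\top-K_{i-1}V_{i-1}^{-1}K_{i-1}^\top=\xi_i\xi_i^\top-\frac{(\xi_i-\hat\xi_i)(\xi_i-\hat\xi_i)^\top}{1+\ell_i}.
$$

Summing shows that the right side of the inequality exceeds the left side by

$$
\operatorname{tr}\{Q(B-K_TV_T^{-1})V_T(B-K_TV_T^{-1})^\top\}\ge0 .
$$

The last claim follows from $\det V_i=(1+\ell_i)\det V_{i-1}$. ∎

**Lemma A.2.**

*(i) A positive definite matrix and its inverse have the same order. Adding a matrix of rank $\nu$ raises the order by at most $\nu$.*

*(ii) Let $0\prec P^*\preceq\beta I$ have order at most $r$, and split $y$ into consecutive blocks $y^{(l)}$. Then*

$$
G_{P^*}(y)=\sum_lG_{P^{(l)}}\big(y^{(l)}-B^{(l)}y^{(<l)}\big)
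$$

*for $(r,\beta)$-admissible pairs $(P^{(l)},B^{(l)})$. The summands are the conditional Gaussian scores.*

*(iii) Let $(P,B)$ be $(r,\beta)$-admissible. Let $\Pi$ be the orthogonal projection onto the range of $P^{1/2}B$, and put $P_1=P^{1/2}\Pi P^{1/2}$, $P_0=P-P_1$ and $P(c)=P_0+cP_1$ for $0<c\le1$. Then*

$$
P_0B=0,\quad 0\prec P(c)\preceq P,\quad \operatorname{ord}(P(c))\le2r,\quad \log\det P(c)\ge\log\det P-r\log(1/c).
$$

*Proof.* Write $P^*=W^\top W$ with $W$ lower triangular. At any split into two blocks,

$$
P^*_{21}=W_{22}^\top W_{21},\qquad \big((P^*)^{-1}\big)_{21}=-W_{22}^{-1}W_{21}(W_{11}^\top W_{11})^{-1}.
$$

Both have the rank of $W_{21}$. With subadditivity of rank, this proves (i).

For (ii), take $P^{(l)}=W_{ll}^\top W_{ll}$ and $B^{(l)}=-W_{ll}^{-1}W_{l,<l}$. The matrix $W_{l,<l}$ and the lower-left blocks of $W_{ll}$ are submatrices of lower-left blocks of $W$, so they have rank at most $r$. Every submatrix of $W$ has norm at most $\sqrt\beta$.

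Part (iii) follows from $P(c)=P^{1/2}\{I-(1-c)\Pi\}P^{1/2}$ and $\operatorname{rank}(\Pi)\le r$. ∎

**Lemma A.3.** *The forecaster $\mathcal F_0$ is $(10L,2\kappa^2)$-competitive.*

*Proof.* It is the Bayesian forecaster for $N(0,1/P)$ observations under the exponential prior on $P$ with mean $2\kappa^2$. Let $T\ge1$. The function $P\mapsto\sum_iG_P(y_i)$ decreases on $(0,1/\kappa]$, so we may assume $1/\kappa\le P\le2\kappa^2$.

On $[PT/(T+1),P]$ this function exceeds its value at $P$ by at most $1$. The interval has prior mass at least $\{2e(T+1)\kappa^3\}^{-1}\ge(2e\kappa^4)^{-1}$. The regret is thus at most $1+2\log(2e\kappa^4)\le10L$. ∎

The next lemma describes the cascade. Its proof uses the gain from averaging two forecasts, a standard tool in aggregation (Lecué and Mendelson, 2009).

**Lemma A.4.** *Run the cascade with $M\succeq\lambda I/S$ on data with $\sum_i(\|x_i\|^2+\|y_i\|^2)\le\kappa$. There is a matrix $H\succeq0$ such that, for all $Q\succeq0$ and all $B$:*

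*(a)* $\displaystyle\sum_i\|z_i\|_Q^2+\operatorname{tr}(QH)\le\sum_i\|y_i\|_Q^2$;

*(b)* $\displaystyle\sum_{i\ \mathrm{regular}}(1-w_i)\|z_i\|_Q^2\le\sum_i\|y_i-Bx_i\|_Q^2+\lambda\operatorname{tr}(B^\top QB)+\frac S8\operatorname{tr}(QM)$;

*(c)* $\displaystyle\sum_i\log(1/\omega_i)\le32L+32\log\det(I+2M^{-1}H)$;

*(d) $w_i\le1/4$, $\sum_iw_i\le96(p+d)L^2$, and at most $1536(p+d)L^3$ days are exceptional.*

*Proof.* By construction, $\sum_s\ell_i^s\le1/(8S)$, with equality on exceptional days. Hence $v_i\le w_i\le1/4$. For a sequence of vectors $e$, write $[e]=\sum_i\theta_i\|e_i\|_Q^2$. Define

$$
e_i^s=y_i-f_i^s,\quad \delta_i^s=f_i^s-f_i^{s-1},\quad \epsilon_i^s=e_i^s-\delta_i^s,\quad \Gamma_s=\sum_i\theta_i\ell_i^s\|\epsilon_i^s\|_Q^2,
$$

with $\delta_i^0=0$. For $s\ge1$ we have $\epsilon_i^s=y_i-f_i^{s-1}/2-\hat\xi_i^s$. Thus $\epsilon^s$ is the error of the ridge forecast at every stage $s\ge0$. Set

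$$
F_s=\sum_i\theta_if_i^s(f_i^s)^\top,\qquad H=\frac18\sum_{s=1}^S\gamma_sF_{s-1}.
$$

*One stage.* Lemma A.1 and $1\le(1+\ell)^{-1}+\ell$ give

$$
[e^0]\le[y-Bx]+\lambda\operatorname{tr}(B^\top QB)+\Gamma_0 . \tag{A.1}
$$

At stage $s\ge1$, apply the same lemma with the coefficient matrices $I/2$ and $0$:

$$
[\epsilon^s]\le[e^{s-1}]+\tfrac14\operatorname{tr}(QM)+\Gamma_s,
$$

$$
[\epsilon^s]\le[y-f^{s-1}/2]+\Gamma_s=\tfrac12[y]+\tfrac12[e^{s-1}]-\tfrac14[f^{s-1}]+\Gamma_s .
$$

Since $e^{s-1}=e^s+\delta^s$, the parallelogram law gives $[e^s]+[\delta^s]=\frac12[e^{s-1}]+\frac12[\epsilon^s]$. Therefore

$$
[e^s]+[\delta^s]\le[e^{s-1}]+\tfrac18\operatorname{tr}(QM)+\Gamma_s, \tag{A.2}
$$

$$
[e^s]-[y]+[\delta^s]+\tfrac18[f^{s-1}]\le\tfrac34\big([e^{s-1}]-[y]\big)+\Gamma_s . \tag{A.3}
$$

*The terms $\Gamma_s$.* We have $\epsilon_i^s=e_i^S+\sum_{s'>s}\delta_i^{s'}-\delta_i^s$. By the Cauchy–Schwarz inequality,

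$$
\|\epsilon_i^s\|_Q^2\le2\|e_i^S\|_Q^2+2S\sum_{s'\ge s}\|\delta_i^{s'}\|_Q^2 .
$$

For any $0\le c_0\le\dots\le c_S$, the bound $\sum_s\ell_i^s\le1/(8S)$ then yields

$$
\sum_sc_s\Gamma_s\le\sum_i\theta_i\Big(2\sum_sc_s\ell_i^s\Big)\|e_i^S\|_Q^2+\frac14\sum_sc_s[\delta^s]. \tag{A.4}
$$

*Part (b).* Add (A.1) and the inequalities (A.2), and use (A.4) with $c_s=1$. This bounds $\sum_i\theta_i(1-w_i)\|e_i^S\|_Q^2$ by the right side of (b). On regular days $\theta_i=1$ and $z_i=\sqrt{1-v_i}\,e_i^S$, so (b) follows.

*Part (a).* Multiply (A.3) by $\gamma_s$ and sum, noting that $\frac34\gamma_s=\gamma_{s-1}$. Use (A.1) with $B=0$ and (A.4) with $c_s=\gamma_s$. The result is

$$
\sum_i\theta_i(1-v_i)\|e_i^S\|_Q^2+\operatorname{tr}(QH)\le[y].
$$

Since $\omega_i=(1-\theta_i)+\theta_i(1-v_i)$, convexity gives

$$
\|z_i\|_Q^2\le(1-\theta_i)\|y_i\|_Q^2+\theta_i(1-v_i)\|e_i^S\|_Q^2 .
$$

These two inequalities prove (a). Taking $Q=I$ gives $\operatorname{tr}H\le\kappa$, and so $\operatorname{tr}F_{s-1}\le8n\kappa$.

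*Part (d).* Use $\ell\le2\log(1+\ell)$ on $[0,1]$ and Lemma A.1. We obtain $\sum_i\ell_i^0\le2p\log(1+\kappa^3)\le8pL$ and, for $s\ge1$,

$$
\sum_i\ell_i^s\le2\log\det(I+M^{-1}F_{s-1})\le2d\log(1+8nS\kappa^3)\le12dL .
$$

Hence $\sum_iw_i\le16pL+24SdL\le96(p+d)L^2$. Each exceptional day has $w_i=1/(4S)\ge1/(16L)$, which bounds their number.

*Part (c).* Since $\log(1/\omega_i)\le2v_i$ and $\gamma_0p\le1$,

$$
\sum_i\log(1/\omega_i)\le32L+8\sum_{s\ge1}\gamma_s\log\det(I+M^{-1}F_{s-1}).
$$

The map $F\mapsto\log\det(I+M^{-1}F)$ is concave and vanishes at zero, and $\sum_{s\ge1}\gamma_s\le4$. By Jensen's inequality, the last sum is at most $4\log\det(I+2M^{-1}H)$. ∎

We will apply (b) in the at most $r$ directions that the benchmark predicts, and (a) in all others. Rescaling the residuals costs $d$ times the quantity in (c). The next proof shows that this cost is covered either by the gain $H$ or by an improvement of the benchmark in the preceding phase.

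**Lemma A.5.** *Let $\beta\le\kappa^2$, and let $\mathcal F$ be $(R,2\beta)$-competitive on $\mathbb R^d$. Suppose that $\sum_i(\|x_i\|^2+\|y_i\|^2)\le\kappa$. For every $r\ge1$ and every $(r,\beta)$-admissible pair $(P,B)$, the score of $\operatorname{Cond}(\mathcal F,R)$ is at most*

$$
\sum_iG_P(y_i-Bx_i)+32L^2\{R+500L^3(p+d)\}\,r .
$$

*Proof.* Use the notation of Lemma A.2(iii), and put $\bar P=P(\kappa^{-3})$. Let $H_u$ be the matrix of Lemma A.4 in phase $u\ge1$. Let $\mathcal T$ be the set of regular days in phase $U$. Sums over phases include only phases that have started.

*Step 1: a precision matrix for each copy.* For a completed phase $u<U$, let $\Pi_u$ project onto the eigenvectors of $\bar P^{1/2}(Z_u+\lambda I)\bar P^{1/2}$ with eigenvalues below $\tau/4$. For an incomplete phase, let $\Pi_u=0$. Put

$$
\nu_u=\operatorname{rank}(\Pi_u),\qquad \bar P_u=\bar P^{1/2}(I+\Pi_u)\bar P^{1/2}.
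$$

Then $\bar P_u\preceq2\beta I$ and $\operatorname{ord}(\bar P_u)\le2r+\nu_u$. A completed phase has exactly $\tau$ regular days, so

$$
\sum_{i\text{ regular in }u}\{G_{\bar P_u}(z_i)-G_{\bar P}(z_i)\}\le\nu_u\tau\big(\tfrac14-\log2\big)\le-0.4\,\tau\nu_u .
$$

By Lemma A.4(a), $\sum_i\|z_i\|^2\le\kappa$, so competitiveness applies to every copy of $\mathcal F$. Compare the copy for phase $u<U$ with $\bar P_u$, the copy for exceptional days with $\bar P$, and the copy for the value $\bar w$ with $P(1-\bar w)$. There are at most $6L$ copies.

On $\mathcal T$ we have $P(1-\bar w_i)\preceq\bar P+(1-w_i)P_1$ and $-\log(1-\bar w_i)\le2\bar w_i$. By Lemma A.2(iii), the total score is at most

$$
T(d\log2\pi-\log\det P)+I+II+III+IV, \tag{A.5}
$$

where

$$
I=\sum_i\|z_i\|_{\bar P}^2,\qquad II=\sum_{i\in\mathcal T}(1-w_i)\|z_i\|_{P_1}^2,
$$

$$
III=d\sum_i\log(1/\omega_i)-(0.4\tau-R)\sum_{u<U}\nu_u,
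$$

$$
IV=r\Big\{12LR+3L(T-|\mathcal T|)+2\sum_{i\in\mathcal T}\bar w_i\Big\}.
$$

*Step 2: the term $I$.* Apply Lemma A.4(a) with $Q=\bar P$ in each phase $u\ge1$, and use $z_i=y_i$ in phase $0$. Since $P_0B=0$ and $\kappa^{-3}\sum_i\|y_i\|_{P_1}^2\le1$,

$$
I\le\sum_i\|y_i-Bx_i\|_{P_0}^2+1-\sum_{u\ge1}\operatorname{tr}(\bar PH_u). \tag{A.6}
$$

*Step 3: the term $II$.* We may assume that phase $U$ has started. Put $\zeta_u=\operatorname{tr}(P_1Z_u)$ and $E_u=\sum_{i\text{ in phase }u}\|y_i-Bx_i\|_{P_1}^2$. Admissibility gives $\lambda\operatorname{tr}(B^\top P_1B)\le r$ and $\lambda\operatorname{tr}P_1\le r$. For $u\ge1$, Lemma A.4(b) with $Q=P_1$ therefore gives

$$
\tfrac34\zeta_u\le\sum_{i\text{ regular in }u}(1-w_i)\|z_i\|_{P_1}^2\le E_u+\tfrac18\zeta_{u-1}+2r . \tag{A.7}
$$

Thus $\zeta_u\le\frac43E_u+\frac16\zeta_{u-1}+3r$. Since $\zeta_0\le\kappa^3\le6^{U-1}$, iteration yields

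$$
\zeta_{U-1}\le\tfrac43\sum_{u<U}E_u+5r .
$$

Using (A.7) once more, with $u=U$, we obtain

$$
II\le\sum_i\|y_i-Bx_i\|_{P_1}^2+3r . \tag{A.8}
$$

*Step 4: the term $III$.* If phase $u\ge1$ has started, then phase $u-1$ is complete. By the definition of $\Pi_{u-1}$,

$$
(Z_{u-1}+\lambda I)^{-1}\preceq\frac4\tau\bar P+\Delta
$$

for some $\Delta\succeq0$ of rank at most $\nu_{u-1}$.

Consider the eigenvalues of $H_u^{1/2}(Z_{u-1}+\lambda I)^{-1}H_u^{1/2}$. All are at most $\kappa^3$, because $\operatorname{tr}H_u\le\kappa$. By Weyl's inequality, those after the largest $\nu_{u-1}$ have sum at most $(4/\tau)\operatorname{tr}(\bar PH_u)$. Since $\log(1+2S\kappa^3)\le5L$,

$$
\log\det\{I+2S(Z_{u-1}+\lambda I)^{-1}H_u\}\le5L\nu_{u-1}+\frac{8S}\tau\operatorname{tr}(\bar PH_u).
$$

Lemma A.4(c) now gives

$$
d\sum_{i\text{ in phase }u}\log(1/\omega_i)\le32dL+160dL\,\nu_{u-1}+\frac{256dS}\tau\operatorname{tr}(\bar PH_u).
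$$

The choice of $\tau$ ensures that $256dS\le\tau$ and $160dL\le0.4\tau-R$. Hence

$$
III\le96dL^2+\sum_{u\ge1}\operatorname{tr}(\bar PH_u). \tag{A.9}
$$

*Step 5: conclusion.* We have $\tau\le3R+1025dL$ and $\bar w_i\le2w_i+1/D$. By Lemma A.4(d),

$$
T-|\mathcal T|\le3L\{3R+1025dL+1536(p+d)L^3\},\qquad \sum_{i\in\mathcal T}\bar w_i\le192(p+d)L^2+1 .
$$

Insert these bounds, (A.6), (A.8) and (A.9) into (A.5). The terms in $H_u$ cancel, and $P_0+P_1=P$. The score therefore exceeds $\sum_iG_P(y_i-Bx_i)$ by at most $r$ times

$$
(27L^2+12L)R+13824(p+d)L^5+9225dL^3+480(p+d)L^2+6 .
$$

As $L\ge\log16$, this is at most $32L^2R+16000(p+d)L^5$. ∎

### A.2 Proof of Theorem 3.1

*The recursion.* Put $\beta_t=2^{h-t+1}\kappa$. Since $2^h\le\kappa$, we have $\beta_0\le2\kappa^2$ and $\beta_t\le\kappa^2$ for $t\ge1$. By Lemma A.3, $\mathcal F_0$ is $(R_0,\beta_0)$-competitive.

Suppose that $\mathcal F_t$ is $(R_t,\beta_t)$-competitive in every dimension up to $b^t$, for some $t<h$. Factor a Gaussian score by Lemma A.2(ii), and apply Lemma A.5 to each of the at most $b$ blocks, with $p+d\le b^{t+1}$. By (2.2), $\mathcal F_{t+1}$ is $(R_{t+1},\beta_{t+1})$-competitive.

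Induction in (2.2) gives $R_t\le500L^3b^{t+1}(64L^2)^t$. Since $b\le2N^{1/h}$, the forecaster $\mathcal F_h$ is $(R_h,2\kappa)$-competitive with

$$
R_h\le1000L^3(12L)^{2h}N^{1+1/h}. \tag{A.10}
$$

*Long days.* We claim that $\mathcal F_*$ is $(R_*,2\kappa)$-competitive. This is immediate if there is one piece. Otherwise $N=D$, and we bound the cost of forgetting earlier pieces, as in the short-memory argument of Sharan et al. (2018).

Factor the Gaussian score over the pieces by Lemma A.2(ii). For one piece, with pair $(P,B)$ and preceding entries $x_i$, Lemma A.2(iii) gives

$$
\sum_iG_{P(\kappa^{-3})}(y_i)\le\sum_iG_P(y_i-Bx_i)+1+3rLD .
$$

The matrix $P(\kappa^{-3})$ has order at most $2r$. The regret on each piece is thus at most $r(2R_h+4LN)$, which proves the claim.

*The low-rank mean.* Apply Lemma A.2(i)–(ii) to $\Sigma^{-1}$, split at $n_1$. Let $(P,B)$ be the $(r,\kappa)$-admissible pair of the last block, and put $J=(-B\ \ I)$. Then $J^\top PJ\preceq\Sigma^{-1}\preceq\kappa I$. With $e_i=y_i-\Theta g_i$,

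$$
\mathcal L(\Theta,\mathbf A,\Sigma)=\sum_iG_P(Je_i-Ja_i).
$$

Let $\Pi'$ project onto the span of the vectors $P^{1/2}Ja_i$, which has dimension at most $k$. Put

$$
P'=P^{1/2}\{I-(1-\kappa^{-4})\Pi'\}P^{1/2}.
$$

The pair $(P',B)$ is $(r+k,\kappa)$-admissible, and $\log\det P'\ge\log\det P-4kL$. Also,

$$
\|Je_i\|_{P'}^2\le\|Je_i-Ja_i\|_P^2+\kappa^{-3}\|e_i\|^2,\qquad \sum_i\|e_i\|^2\le4\kappa^2 .
$$

Consequently,

$$
\sum_iG_{P'}(Je_i)\le\mathcal L(\Theta,\mathbf A,\Sigma)+4kDL+1 . \tag{A.11}
$$

*The covariates.* Apply Lemma A.1 to the regression in Step 4 of the procedure. With $Q=I$ and coefficient $0$, it gives $\sum_i\|\tilde y_i\|^2\le\kappa$. With $Q=J^\top P'J$ and coefficient $\Theta$, it gives

$$
\sum_iG_{P'}(J\tilde y_i)\le\sum_iG_{P'}(Je_i)+1 . \tag{A.12}
$$

Transforming from $\tilde y_i$ back to $y_i$ adds $n_2\sum_i\log(1+\bar\ell_i)\le4qnL$ to the score. Lemma A.5, applied to $\mathcal F_*$ and $(P',B)$, together with (A.11) and (A.12), yields

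$$
\hat{\mathcal L}-\mathcal L(\Theta,\mathbf A,\Sigma)\le32L^2(R_*+500L^3n)(r+k)+4L(kD+qn)+2 .
$$

The first assertion follows from (A.10) and $\lceil n_2/N\rceil\le2n/N$.

For $h=\lceil\sqrt L\rceil$, we have $h\le L$ and $N^{1/h}(CL)^{2h+5}=\exp\{O(\sqrt L\log L)\}$. This is $D^{o(1)}$ when $\kappa\le D^{c'}$, which proves the second assertion. ∎

### A.3 Proof of Theorem 3.2

We use the counting argument of Shtarkov (1987). Let $\rho$ be the supremum of a forecaster's regret. Suppose that $2^m$ benchmarks satisfy Assumption 3.1(ii), and that each assigns probability at least $1/2$ to its own subset of $\{\sum_i\|y_i\|^2\le\kappa\}$. Suppose also that these subsets are disjoint.

The forecaster's joint density assigns each subset probability at least $e^{-\rho/2}/2$. Hence $\rho\ge2(m-1)\log2$, which is at least $m\log2$ for $m\ge2$. We construct two such families.

*First family.* Let $\mathbf A=0$. The first $r$ entries of each day are independent standard normal variables. The other entries equal $K$ times the first $r$, plus independent standard normal errors, where $K\in\{-1,1\}^{(n-r)\times r}$. The precision matrix is $W^\top W$ with

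$$
W=\begin{pmatrix}I&0\\-K&I\end{pmatrix}.
$$

It has order at most $r$ and norm at most $n^2$. Also $E\sum_i\|y_i\|^2\le Dn^2\le\kappa/4$, so the size bound fails with probability at most $1/4$.

Let $X$ be the $D\times r$ matrix of the first entries. For a standard Gaussian matrix,

$$
\Pr\{\sigma_{\min}(X)\le\sqrt D-\sqrt r-t\}\le e^{-t^2/2}
$$

(Davidson and Szarek, 2001, Theorem II.13). Since $D\ge16r$, we have $\sigma_{\min}(X)\ge\sqrt D/2$ except with probability $e^{-D/32}$. Given such an $X$, each least squares estimate of an entry of $K$ has a Gaussian error with variance at most $4/D$.

The signs of these estimates therefore recover $K$, except with probability at most $e^{-D/32}+n^2e^{-D/8}\le1/4$. The events that the signs equal $K$ and the size bound holds are the required subsets. Here $m=r(n-r)\ge rn/2\ge2$.

*Second family.* For $k\ge1$, let $\Sigma=I$. Give $\mathbf A$ entries $\pm2\sqrt{nD}$ on its first $k$ rows or its first $k$ columns, whichever has more entries, and zeros elsewhere. By Chebyshev's inequality, the signs of the data recover $\mathbf A$ except with probability $1/4$. Moreover, $E\sum_i\|y_i\|^2\le5n^2D^2\le\kappa/4$. This gives $m=k\max(n,D)$.

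The larger of the two values of $m$ is at least $\{(r+k)n+kD\}/4$. The theorem follows because $(\log2)/4>1/6$. ∎

### A.4 Proof of Corollary 3.1

Put $\alpha_{i,j}=\int(p_{i,j}\hat p_{i,j})^{1/2}$. Taken in time order over $j>n_1$, the products of the factors

$$
\alpha_{i,j}^{-1}\{\hat p_{i,j}(y_{i,j})/p_{i,j}(y_{i,j})\}^{1/2}
$$

form a nonnegative martingale with mean one. By Markov's inequality, with probability at least $1-\delta$,

$$
-\sum_{i,j}\log\alpha_{i,j}\le\tfrac14\{\hat{\mathcal L}-\mathcal L(\Theta,\mathbf A,\Sigma)\}+\log(1/\delta).
$$

When Assumption 3.1(i) holds, Theorem 3.1 applies to the realized $\mathbf A$ and bounds the regret by $\mathcal R$. The claim follows from

$$
\operatorname{TV}^2(\hat p_{i,j},p_{i,j})\le1-\alpha_{i,j}^2\le-2\log\alpha_{i,j}. \qquad ∎
$$
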